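# The Cost of Splitting Off One Linear Constraint in Strongly Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxed-inertial proximal point algorithm for minimizing a strongly quasiconvex function over a linear subspace keeps the constraint inside the proximal step. We determine, up to a logarithmic factor, the dimension-free cost of taking it out. The objective function has modulus $\gamma$, is Hölder continuous with constant $L$ and exponent $\nu$ on its initial sublevel set, and is accessed only through its unconstrained proximal points and its values there. Already for a line in the plane, no method with step sizes above a prescribed positive constant converges to the solution for all such functions. With arbitrary step sizes, a hyperplane in sufficiently high dimension forces every method, deterministic or randomized, to take $\Omega(Q)$ proximal steps to reach accuracy $\varepsilon$, where $Q=\sqrt{\varepsilon/\gamma}\,(L/\varepsilon)^{1/\nu}$. For convex functions on a hyperplane, $O(\ln Q)$ steps suffice. A randomized algorithm attains $O(Q\ln Q)$ on every closed convex set. The quasiconvex case is also treated.

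**Keywords:** Proximal point algorithms, Splitting methods, Lower complexity bounds, Generalized convexity, Strong quasiconvexity.

## 1 Introduction

To minimize a convex function $h$ over a linear subspace $K$, one does not need the proximity operator of $h$ on $K$. The Douglas–Rachford algorithm [12] and the method of partial inverses [16] use only the unconstrained proximity operator of $h$ and the projection onto $K$, and they converge for every fixed step size. This matters because a constraint can destroy a closed formula for a proximal step.

For the strongly quasiconvex functions of Polyak [15], surveyed in [7], convergence of the proximal point algorithm was established by Lara [11]. Grad, Lara and Marcavillaca [6] added inertia and relaxation for continuous functions on a linear subspace, with step sizes $c_k\ge c'>0$. Their proximal step is a minimization over $K$, so the function is not split from the set. They propose splitting methods as a direction for further research.

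We show how far this direction can be pursued when $h$ is split from $K$. Let $h$ have modulus $\gamma$ and be Hölder continuous with constant $L$ and exponent $\nu\in\,]0,1]$ on its initial sublevel set. For an accuracy $\varepsilon>0$ in function values, put

$$Q=Q(\varepsilon):=\sqrt{\frac{\varepsilon}{\gamma}}\left(\frac L\varepsilon\right)^{1/\nu}. \tag{1.1}$$

Thus $Q=L/\sqrt{\gamma\varepsilon}$ in the Lipschitz case. For $\nu=1/2$, the exponent of the test function in [6, Example 5.1], $Q$ has order $\varepsilon^{-3/2}$.

Our main results concern a hyperplane $K$ and methods that see $h$ only through unconstrained proximal points and the values there. For large $Q$, such a method must use step sizes as small as $O(1/(\gamma Q^2))$, even in the plane (Theorem 3.1). Hence [6, Theorem 3.1] has no split counterpart with a prescribed $c'$. With unrestricted step sizes, $\Omega(Q)$ proximal steps are needed (Theorem 3.2). This holds in dimension linear in $Q$ for deterministic methods and polynomial in $Q$ for randomized ones.

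The hard functions have the form $\min\{F,(1+\tau)F\}$, where $F$ is strongly convex and $\tau>0$ is an arbitrarily small fixed number. For $\tau=0$, a bisection solves the problem in $O(\ln Q)$ steps. Conversely, a randomized algorithm needs only $O(Q\ln Q)$ steps on any closed convex set, with step sizes of order at least $1/(\gamma Q^2)$ (Theorem 4.1). In high dimension, one linear equation is therefore as hard as an arbitrary convex constraint, up to a logarithm.

The closest earlier lower bound is that of Woodworth and Srebro [18], who obtain $\Omega(L/\sqrt{\gamma\varepsilon})$ for a sum of two Lipschitz strongly convex functions accessed through their proximity operators. In the product space, this corresponds to a subspace whose codimension is half the dimension. No convex example can give such a bound in codimension one. We use the maximum of affine functions of Nemirovski and Yudin [14], known to resist oracles of small radius [4], and random orthonormal vectors as in [18]. The new ingredient is a nonconvex extension from the hyperplane that confines the information in a global proximal step to a small radius.

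As for upper bounds, projected subgradient methods for quasiconvex functions have efficiency $O(\varepsilon^{-2})$ [10]. Recent methods based on subgradients or gradients of strongly quasiconvex functions appear in [1, 9]. Our algorithm borrows its random extrapolation from the continuized acceleration of Even et al. [5], which Wang and Wibisono [17] used to remove the line search of [8] for quasar-convex functions. Acceleration through the Moreau envelope is used in [18] for convex functions and in [13] for quasar-convex ones. We assume neither property.

Section 2 collects definitions and auxiliary facts. The lower bounds are proved in Section 3. Section 4 contains the algorithm and the quasiconvex case.

## 2 Preliminaries and Basic Definitions

We use the Euclidean inner product and norm. The *projection* onto a closed convex set $K\subseteq\mathbb R^n$ is $P_K$, the *distance* to it is $d_K$, and $S_t(h):=\{x:h(x)\le t\}$. A function is *$(L,\nu)$-Hölder* on a set if $|h(x)-h(y)|\le L\|x-y\|^\nu$ there. Throughout, $L>0$ and $\nu\in\,]0,1]$.

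A function $h:\mathbb R^n\to\mathbb R$ is *strongly quasiconvex with modulus* $\gamma>0$ if, for all $x,y$ and $\lambda\in[0,1]$,

$$h(\lambda x+(1-\lambda)y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2. \tag{2.1}$$

It is *quasiconvex* if (2.1) holds with $\gamma=0$, and *strongly convex with modulus* $\gamma$ if $h-\frac\gamma2\|\cdot\|^2$ is convex. For a step size $c>0$, we write

$$\operatorname{Prox}_{ch}(K,y):=\arg\min_{x\in K}\Big\{h(x)+\frac1{2c}\|x-y\|^2\Big\},\qquad \operatorname{Prox}_{ch}(y):=\operatorname{Prox}_{ch}(\mathbb R^n,y).$$

**Lemma 2.1.** *(cf. [11, Corollary 3]) A continuous strongly quasiconvex function with modulus $\gamma>0$ has a unique minimizer $\bar x$ on each nonempty closed convex set $K$.*

Taking $\lambda=1/2$ in (2.1) then gives

$$h(x)-h(\bar x)\ge\frac\gamma8\|x-\bar x\|^2,\quad\forall\,x\in K. \tag{2.2}$$

**Lemma 2.2.** *Suppose that $h'\ge h$, that $\operatorname{Prox}_{ch}(y)\neq\emptyset$, and that $h'=h$ on this set. Then $\operatorname{Prox}_{ch'}(y)=\operatorname{Prox}_{ch}(y)$.*

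*Proof.* Every minimizer of the proximal problem for $h$ is one for $h'$, with the same value. Since $h'\ge h$, every minimizer for $h'$ is then one for $h$. □

**Lemma 2.3.** *Let $f$ be quasiconvex and $(L,\nu)$-Hölder on $\mathbb R^n$, let $c>0$, and put*

$$\delta:=(2cL)^{1/(2-\nu)},\qquad H(y):=\min_x\Big\{f(x)+\frac1{2c}\|x-y\|^2\Big\}.$$

*For every $y$ and every $z\in\operatorname{Prox}_{cf}(y)$, we have:*

(a) *$\|y-z\|\le\delta$;*

(b) *$\langle y-z,y-x\rangle\ge0$ whenever $f(x)\le f(z)$;*

(c) *$H(y+w)\le H(y)+\frac1c\langle y-z,w\rangle+\frac1{2c}\|w\|^2$ for all $w$, and $H$ is $(\delta/c)$-Lipschitz.*

*Proof.* The minimum exists by coercivity. Part (a) follows from $\|y-z\|^2/(2c)\le f(y)-f(z)\le L\|y-z\|^\nu$.

The point $z$ is the projection of $y$ onto the closed convex set $S_{f(z)}(f)$. Hence $\langle y-z,z-x\rangle\ge0$ on this set, which gives (b).

For (c), use $z$ as a competitor in $H(y+w)$. By (a), it follows that $H(y+w)-H(y)\le\delta\|w\|/c+\|w\|^2/(2c)$ for all $y,w$. Subdividing a segment into arbitrarily short pieces gives the Lipschitz bound. □

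**Lemma 2.4.** *(cf. [2, Lemma 2.2]) Let $u$ be uniformly distributed on the unit sphere of an $m$-dimensional subspace. For every fixed vector $y$ and every $\omega\in\,]0,1[$,*

$$\mathbb P\big(|\langle u,y\rangle|>\omega\|y\|\big)\le2e^{-m\omega^2/2}.$$

We refer to [3] for standard facts on convex subdifferentials and proximity operators.

## 3 Lower Bounds for Splitting Methods

Let $K\subseteq\mathbb R^n$ be closed and convex, with the starting point normalized to $0\in K$. We study

$$h^*:=\min_{x\in K}h(x) \tag{COP}$$

under two assumptions:

(A) $h:\mathbb R^n\to\mathbb R$ is continuous and strongly quasiconvex with modulus $\gamma>0$;

(H) $h$ is $(L,\nu)$-Hölder on $S_{h(0)}(h)$.

Let $\mathcal H$ be the class of these functions. For $\tau\in\,]0,1]$, let $\mathcal H_\tau$ consist of its members of the form $\min\{F,(1+\tau)F\}$, with $F$ strongly convex with modulus $\gamma$. The solution of (COP) is denoted by $\bar x$. An *$\varepsilon$-solution* is a point $x\in K$ with $h(x)\le h^*+\varepsilon$.

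A *splitting method* knows $K$, $\varepsilon$, the parameters of the class and $h(0)$. It obtains all further information through *calls*: it chooses $y\in\mathbb R^n$ and $c>0$, and receives the set $\operatorname{Prox}_{ch}(y)$ with the values of $h$ on it. Its choices and its output, a point of $K$, are arbitrary measurable functions of the earlier answers and, for a randomized method, of a random seed.

**Remark 3.1.** (i) Every $z\in\operatorname{Prox}_{ch}(K,0)$ satisfies $h(z)\le h^*+\|\bar x\|^2/(2c)$. Moreover, (2.2) and (H) give

$$\|\bar x\|\le D:=(8L/\gamma)^{1/(2-\nu)}.$$

Thus one unsplit step with large $c$ gives an $\varepsilon$-solution. The lower bounds below are caused entirely by splitting.

(ii) By (2.2), $h$ cannot be Hölder on all of $\mathbb R^n$. However, the quasiconvex truncation

$$f:=\min\{h,h(0)\} \tag{3.1}$$

is $(L,\nu)$-Hölder on $\mathbb R^n$, because a segment that leaves $S_{h(0)}(h)$ contains a point where $h=h(0)$.

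We first record that a hyperplane is harmless in the convex case.

**Proposition 3.1.** *Let $K=e^\perp$ with $\|e\|=1$. Let $h\in\mathcal H$ be convex, and suppose that $0$ is not an $\varepsilon$-solution. A deterministic splitting method finds an $\varepsilon$-solution with at most $C_\nu\ln(2+Q)$ calls, where $C_\nu$ depends only on $\nu$.*

*Proof.* Put $c:=D^2/\varepsilon$, $\delta:=(\varepsilon/(2L))^{1/\nu}$ and $\{z^*\}:=\operatorname{Prox}_{ch}(K,0)$. By Remark 3.1, on the ball of radius $\delta$ about $z^*$ we have

$$h=f\le h(z^*)+\varepsilon/2\le h^*+\varepsilon<h(0).$$

In particular, the subgradients of $h$ at $z^*$ have norm at most $\varepsilon/(2\delta)$.

The map $z(\sigma):=\operatorname{Prox}_{ch}(\sigma e)$ is $1$-Lipschitz, and $\sigma\mapsto\langle e,z(\sigma)\rangle$ is nondecreasing. At every zero of the latter function, $z(\sigma)=z^*$, since $\|x-\sigma e\|^2=\|x\|^2+\sigma^2$ on $K$. The optimality condition $z^*+c\xi=\sigma^*e$, with $\xi\in\partial h(z^*)$, provides a zero with $|\sigma^*|\le c\|\xi\|\le D^2/(2\delta)$.

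After $\lceil\log_2(D^2/\delta^2)\rceil$ calls, bisection finds $\sigma$ within $\delta$ of a zero. Then $P_K(z(\sigma))$ is within $\delta$ of $z^*$, so it is an $\varepsilon$-solution. Finally, $(D/\delta)^{2-\nu}=4^{1+1/\nu}Q^2$. □

For the rest of this section, $n\ge2$ and $K$ is a hyperplane through the origin. We write $w=(x,s)\in\mathbb R^{n-1}\times\mathbb R$, with $K=\{s=0\}$. Fix $\tau\in\,]0,1]$ and $r\ge30$, and set

$$\beta:=6/\tau,\qquad q(w):=\|w\|^2/r^2.$$

Call $g:\mathbb R^{n-1}\to\mathbb R$ *admissible* if it is convex and $1$-Lipschitz with $g(0)\le0$. For such $g$, define

$$\begin{aligned}
G_g(w)&:=\max\{g(x),\ q(w)+|s|-5\},\\
F_g(w)&:=q(w)+G_g(w)+\beta\max\{s,-30\},\\
h_g(w)&:=\min\{F_g(w),\ (1+\tau)F_g(w)\}.
\end{aligned} \tag{3.2}$$

The function $g$ carries the unknown information. The second entry of $G_g$ masks the small values of $g$ outside a bounded region. The concave kink of $h_g$ will keep proximal points with large step sizes out of that region.

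**Proposition 3.2.** *For admissible $g$, the function $h_g$ is continuous and strongly quasiconvex with modulus $2/r^2$. It is $(375/\tau,\nu)$-Hölder on $S:=S_{h_g(0)}(h_g)$.*

*Proof.* The function $F_g$ is strongly convex with modulus $2/r^2$. The function $\varphi(t):=\min\{t,(1+\tau)t\}$ is continuous and satisfies

$$\varphi(t)-\varphi(t')\ge t-t',\quad\forall\,t\ge t'. \tag{3.3}$$

Hence $h_g=\varphi\circ F_g$ satisfies (2.1) with the same modulus.

On the convex set $S$ we have $2q-31\beta\le F_g\le F_g(0)\le0$. Thus $q\le16\beta$ and $\|\nabla q\|=2\sqrt q/r\le\beta$ there, so $F_g$ is $4\beta$-Lipschitz on $S$. Since $h_g=(1+\tau)F_g$ on $S$,

$$|h_g(w)-h_g(w')|\le\min\{8\beta\|w-w'\|,\,62\beta\}\le\frac{375}\tau\|w-w'\|^\nu,\quad\forall\,w,w'\in S.\qquad\square$$

Both lower bounds rest on the next statement. It places no restriction on the point $y$.

**Proposition 3.3.** *Let $g$ be admissible and $z\in\operatorname{Prox}_{ch_g}(y)$. If $G_g(z)\le1$, then $c\le24$.*

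*Proof.* We omit the index $g$ and write $z=(x,s)$. The hypothesis gives $q(z)+|s|\le6$ and $|G(z)|\le5$. Therefore $|F(z)|\le7\beta$, that is, $\tau|F(z)|\le42$.

Put $z^\pm:=(x,s\pm24)$. Then $s\pm24\ge-30$ and $q(z^\pm)-q(z)\le864/r^2\le1$. Hence $G(z^\pm)\le G(z)+25$ and

$$F(z^\pm)\le F(z)+26\pm24\beta.$$

Using $\tau\beta=6$ and $\tau\le1$, we obtain

$$h(z^+)+h(z^-)\le F(z^+)+(1+\tau)F(z^-)\le(2+\tau)F(z)+78-144.$$

Since $2h(z)=(2+\tau)F(z)-\tau|F(z)|$, it follows that

$$h(z^+)+h(z^-)-2h(z)\le-24.$$

On the other hand, compare $z$ with $z^+$ and with $z^-$ in the proximal problem. Adding the two inequalities gives $h(z^+)+h(z^-)-2h(z)\ge-24^2/c$. Thus $c\le24$. □

To pass to prescribed $\gamma,L,\varepsilon$, put

$$Q_\tau:=\Big(\frac\tau{750}\Big)^{1/\nu}Q,\qquad r:=2Q_\tau,\qquad \ell:=\Big(\frac{750\,\varepsilon}{\tau L}\Big)^{1/\nu},\qquad \widetilde h_g:=2\varepsilon\,h_g(\cdot/\ell). \tag{3.4}$$

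Then $r\ell=2\sqrt{\varepsilon/\gamma}$. If $Q_\tau\ge15$, Proposition 3.2 gives $\widetilde h_g\in\mathcal H_\tau$. A call to $\widetilde h_g$ at $(y,c)$ is equivalent to a call to $h_g$ at $(y/\ell,\,2\gamma Q_\tau^2c)$. The $\varepsilon$-solutions for $\widetilde h_g$ correspond to the $\frac12$-solutions for $h_g$.

Our first main result shows that small step sizes are unavoidable.

**Theorem 3.1.** *Let $n\ge2$, let $K$ be a hyperplane through the origin, and let $\tau\in\,]0,1]$ with $Q_\tau\ge15$. There are $h_+,h_-\in\mathcal H_\tau$ with $h_+(0)=h_-(0)$ such that:*

(a) *for all $y$ and all $c>12/(\gamma Q_\tau^2)$, the sets $\operatorname{Prox}_{ch_+}(y)$ and $\operatorname{Prox}_{ch_-}(y)$ coincide, and $h_+=h_-$ on them;*

(b) *$h_+$ and $h_-$ have no common $\varepsilon$-solution.*

*Proof.* Take the admissible functions $g_0\equiv-5$ and $g_\pm(x):=\pm2x_1/r-4$, and put $h_\pm:=\widetilde h_{g_\pm}$. Their values at $0$ agree. We argue before scaling, where the condition in (a) reads $c>24$.

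(a): We have $G_{g_0}=q+|s|-5$, so $h_{g_\pm}\ge h_{g_0}$. Let $z=(x,s)\in\operatorname{Prox}_{ch_{g_0}}(y)$. By Proposition 3.3, $G_{g_0}(z)>1$. Considering $q(z)\le6$ and $q(z)>6$ separately, we get

$$g_\pm(x)\le2\sqrt{q(z)}-4\le\max\{1,\,q(z)-5\}\le G_{g_0}(z).$$

Thus $h_{g_\pm}(z)=h_{g_0}(z)$, and Lemma 2.2 applies to both functions.

(b): At $(\mp\frac25r,0,\dots,0)\in K$, the value of $F_{g_\pm}$ is $-4.64$. At every point of $K$ with $\pm x_1\ge0$, it is at least $-4$. By (3.3), a $\frac12$-solution for $h_{g_+}$ has $x_1<0$, while one for $h_{g_-}$ has $x_1>0$. □

**Corollary 3.1.** *Fix $c'>0$, $\tau\in\,]0,1]$ and a line $K$ through the origin in $\mathbb R^2$. No splitting method whose step sizes are at least $c'$ generates, for every $h\in\mathcal H_\tau$, a sequence converging to $\bar x$ with probability greater than $1/2$. This holds even with infinitely many calls.*

*Proof.* Since $Q(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$, we can apply Theorem 3.1 with $12/(\gamma Q_\tau^2)<c'$. The generated sequence has the same distribution for $h_+$ and $h_-$, and their minimizers on $K$ differ. □

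We now allow arbitrary step sizes. Let $M\ge1$ be an integer with $r\ge40M$, and let $u_1,\dots,u_M\in\mathbb R^{n-1}$ be orthonormal. Define

$$\mu:=\frac{4\sqrt M}r,\qquad\omega:=\frac1{80M^2},\qquad a_i(x):=\mu\langle u_i,x\rangle-\frac iM,\qquad g_k:=\max_{1\le i\le k}a_i.$$

Each $g_k$ is admissible, with $g_k(0)=-1/M$. Write $G_k,F_k,h_k$ for the corresponding functions in (3.2). The next result says that a call reveals at most one new vector.

**Proposition 3.4.** *Let $1\le k\le M$, and let $y=(y',\sigma)$ satisfy*

$$|\langle u_i,y'\rangle|\le\omega\|y'\|,\quad\forall\,i\in\{k,\dots,M\}. \tag{3.5}$$

(a) *For every $c>0$, $\operatorname{Prox}_{ch_M}(y)=\operatorname{Prox}_{ch_k}(y)$, and $h_M=h_k$ on this set.*

(b) *If $y\in K$, then $h_M(y)>\min_Kh_M+1$.*

*Moreover, the minimizer of $h_M$ on $K$ has norm at most $r$.*

*Proof.* (a): Let $z=(x,s)\in\operatorname{Prox}_{ch_k}(y)$. By Lemma 2.2, it suffices to show that $G_M(z)=G_k(z)$.

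Since $h_k=\min\{F_k,(1+\tau)F_k\}$, the point $z$ is the proximal point of $F_k$ at $y$ for a step size $\lambda\in\{c,(1+\tau)c\}$. The first $n-1$ coordinates of the condition $y-z\in\lambda\partial F_k(z)$ give

$$y'=(1+\lambda\kappa)x+\lambda\mu p,\qquad\kappa\in[2/r^2,4/r^2],\quad p\in\operatorname{conv}\{0,u_1,\dots,u_k\}.$$

Put $\bar y:=y'/(1+\lambda\kappa)$ and $\bar\lambda:=\lambda/(1+\lambda\kappa)$. Then

$$x=\bar y-\bar\lambda\mu p,\qquad0\le\bar\lambda\le\min\{2c,\,r^2/2\}. \tag{3.6}$$

Set $E:=\omega\mu\|\bar y\|$. By (3.5), $\mu|\langle u_i,\bar y\rangle|\le E$ for $i\ge k$. By (3.6) and $4\sqrt q\le q+4$,

$$E\le\omega\big(4\sqrt{Mq(z)}+8M\big)\le\frac{q(z)+12}{80M}. \tag{3.7}$$

Suppose that $a_i(x)>G_k(z)$ for some $i>k$. Since $u_i\perp p$,

$$q(z)-5\le G_k(z)<a_i(x)\le E-\frac{k+1}M. \tag{3.8}$$

Together, (3.7) and (3.8) give $q(z)<6$, and hence $E<1/(4M)$. In particular $G_k(z)\le1$, so Proposition 3.3 yields $c\le24$. Therefore

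$$\bar\lambda\mu^2\le\frac{48\cdot16M}{r^2}<\frac1{2M}.$$

Using (3.6) once more, we obtain

$$G_k(z)\ge a_k(x)\ge-E-\bar\lambda\mu^2-\frac kM>-\frac3{4M}-\frac kM>E-\frac{k+1}M.$$

This contradicts (3.8).

(b): The point $w^\circ:=\big(-\frac4\mu\sum_{i=1}^Mu_i,\,0\big)\in K$ has $q(w^\circ)=1$ and $G_M(w^\circ)=-4$. Thus $F_M(w^\circ)=-3$. For $y\in K$ satisfying (3.5),

$$F_M(y)\ge q(y)+a_M(y')\ge q(y)-1-\frac{q(y)+4}{80}>-2.$$

Now (b) follows from (3.3).

Finally, $F_M\ge2q-5$ on $K$. Since $\min_KF_M\le-3$, the minimizer has $q\le1$. □

**Theorem 3.2.** *Let $K\subseteq\mathbb R^n$ be a hyperplane through the origin, let $\tau\in\,]0,1]$, and let $N\ge0$ be an integer such that*

$$M:=N+1\le\frac1{20}\Big(\frac\tau{750}\Big)^{1/\nu}\sqrt{\frac\varepsilon\gamma}\,\Big(\frac L\varepsilon\Big)^{1/\nu}.$$

*Consider a splitting method that makes at most $N$ calls, with arbitrary step sizes.*

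(a) *If the method is deterministic and $n\ge2M+1$, there is $h\in\mathcal H_\tau$ for which its output is not an $\varepsilon$-solution.*

(b) *If the method is randomized and $n\ge M+12800\,M^4\ln(8M^2)$, there is $h\in\mathcal H_\tau$ for which its output is an $\varepsilon$-solution with probability at most $1/4$.*

*Proof.* In (3.4) we have $r\ge40M$, so it suffices to consider $h_M$ and accuracy $1/2$. We may assume that the method makes exactly $N$ calls, at $y^1,\dots,y^N$. Denote its output by $y^M$.

Consider the auxiliary run in which the $k$th call is answered using $h_k$. In this run, $y^k$ depends only on $u_1,\dots,u_{k-1}$ and the seed. Suppose that $y^k$ satisfies (3.5) with index $k$ for every $k\le M$. By Proposition 3.4(a) and induction, the auxiliary run is then the true run on $h_M$. By Proposition 3.4(b), its output fails.

(a): Once $y^k$ is known, choose a unit vector $u_k\in K$ orthogonal to $u_1,\dots,u_{k-1}$ and to $P_K(y^1),\dots,P_K(y^k)$. This is possible because $n-1\ge2M$. All the inner products in (3.5) then vanish.

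(b): Choose the orthonormal system uniformly at random, independently of the seed. Given the seed and $u_1,\dots,u_{k-1}$, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k\ge n-M$. By Lemma 2.4, one of the required inequalities fails with probability at most

$$2M^2e^{-(n-M)\omega^2/2}\le1/4.$$

Hence, for some fixed orthonormal system, the method succeeds with probability at most $1/4$. □

**Remark 3.2.** (i) Theorem 3.2 remains true if each call also returns $h(y)$. Indeed, the proof of Proposition 3.4(a) with $z=y$, $\bar y=y'$ and $\bar\lambda=0$ gives $h_M(y)=h_k(y)$ without using Proposition 3.3.

(ii) The functions $F$ and $\min\{F,(1+\tau)F\}$ have the same family of sublevel sets and the same minimizer on $K$, and the method may know $\tau$. The exponential gap between Proposition 3.1 and Theorem 3.2 arises because the proximity operator of the second function skips a range of levels.

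## 4 A Nearly Optimal Splitting Algorithm

Let $K$ again be any closed convex set containing $0$. We work with the truncation $f$ from (3.1). One call for $h$ provides a proximal point of $f$ and its value. Namely, take any $z\in\operatorname{Prox}_{ch}(y)$ and keep it if $h(z)+\|z-y\|^2/(2c)\le h(0)$. Otherwise use $y$, for which $f(y)=h(0)$.

The following algorithm tries to reach a given level $t$. It starts from a possibly infeasible point of small value and moves towards $K$ while keeping the value small. Here $H$ is the envelope from Lemma 2.3, and one call evaluates it.

---

**Algorithm 1** Randomized Splitting Algorithm for Quasiconvex Functions

**Step 0.** (Initialization). Take $x^0=v^0\in K$, $t\in\mathbb R$, $\eta>0$ and an integer $m\ge1$. Set

$$\delta=(\eta/L)^{1/\nu},\qquad c=\delta^2/(2\eta),\qquad T=\lceil(m+1)\ln(4m^2)\rceil.$$

Compute $u\in\operatorname{Prox}_{m^2cf}(x^0)$, and set $d=u-x^0$, $\theta_0=1$, $k=0$.

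**Step 1.** Draw $\lambda_k\in[0,1]$ independently with density $m\lambda^{m-1}$. Set

$$p^k=v^k+\lambda_k(x^k-v^k),\quad\theta_{k+1}=\lambda_k\theta_k,\quad y^k=p^k+\theta_{k+1}d,\qquad\text{[extrapolation step]}$$

$$z^k\in\operatorname{Prox}_{cf}(y^k).\qquad\text{[proximal step]}$$

**Step 2.** Set $\rho_k=P_{[0,1]}\big((H(y^k)-t-\eta)/\eta\big)$ and $g^k=\rho_k(y^k-z^k)+p^k-P_K(p^k)$. Update

$$x^{k+1}=p^k-\tfrac14g^k,\qquad v^{k+1}=v^k-\tfrac m4g^k.\qquad\text{[relaxation step]}$$

**Step 3.** Increase $k$ by one. If $k<T$, go to Step 1. Otherwise return $\widehat x=P_K(x^T)$ and $\widehat b=H(\widehat x)+\eta$.

---

The algorithm makes $T+2$ calls and $T+1$ projections. Its $\delta$ agrees with the one in Lemma 2.3, and $\delta^2/(2c)=L\delta^\nu=\eta$. Hence

$$f(z)\le H(y)\le f(y)\le f(z)+\eta,\quad\forall\,z\in\operatorname{Prox}_{cf}(y). \tag{4.1}$$

**Proposition 4.1.** *Let $f$ be quasiconvex and $(L,\nu)$-Hölder on $\mathbb R^n$. Algorithm 1 always returns $\widehat x\in K$ with $f(\widehat x)\le\widehat b$. If some $\bar x\in K$ satisfies $f(\bar x)\le t$ and $4\|x^0-\bar x\|\le m\delta$, then*

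$$\mathbb P\big(\widehat b\le t+7\eta\big)\ge1/2.$$

*Proof.* The first claim follows from (4.1). For the second, define

$$\chi(s):=\int_{-\infty}^sP_{[0,1]}\Big(\frac{a-t-\eta}\eta\Big)\,da,\qquad\Psi(p,\theta):=\chi\big(H(p+\theta d)\big)+\frac1{2c}d_K(p)^2,$$

$$\mathcal E_k:=\Psi(x^k,\theta_k)+\frac2{cm^2}\|v^k-\bar x\|^2\ \ge0.$$

We show that $\mathbb E\,\mathcal E_k$ is nonincreasing.

The derivative $\chi'$ takes values in $[0,1]$ and is $(1/\eta)$-Lipschitz, and $\rho_k=\chi'(H(y^k))$. Since $(\delta/c)^2/(2\eta)=1/c$, Lemma 2.3(c) gives, for all $w$,

$$\chi(H(y^k+w))\le\chi(H(y^k))+\frac{\rho_k}c\langle y^k-z^k,w\rangle+\frac3{2c}\|w\|^2. \tag{4.2}$$

We also have

$$d_K(p^k+w)^2\le d_K(p^k)^2+2\langle p^k-P_K(p^k),w\rangle+\|w\|^2. \tag{4.3}$$

Taking $w=-g^k/4$ in both inequalities yields

$$\Psi(x^{k+1},\theta_{k+1})\le\Psi(p^k,\theta_{k+1})-\frac1{8c}\|g^k\|^2.$$

Condition on everything before $\lambda_k$ is drawn, and put $\phi(\lambda):=\Psi(v^k+\lambda(x^k-v^k),\lambda\theta_k)$. When we expand $\|v^{k+1}-\bar x\|^2$, the terms in $\|g^k\|^2$ cancel, and we get

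$$\mathcal E_{k+1}-\mathcal E_k\le\phi(\lambda_k)-\phi(1)-\frac1{cm}\langle g^k,v^k-\bar x\rangle. \tag{4.4}$$

The function $\phi$ is Lipschitz on $[0,1]$, so it is almost surely differentiable at $\lambda_k\in\,]0,1[$. By (4.2) and (4.3), a quadratic touches $\phi$ from above at $\lambda_k$. Equating the derivatives gives

$$c\lambda_k\phi'(\lambda_k)=\rho_k\langle y^k-z^k,y^k-v^k\rangle+\langle p^k-P_K(p^k),p^k-v^k\rangle.$$

Consequently,

$$c\lambda_k\phi'(\lambda_k)+\langle g^k,v^k-\bar x\rangle=\rho_k\langle y^k-z^k,y^k-\bar x\rangle+\langle p^k-P_K(p^k),p^k-\bar x\rangle. \tag{4.5}$$

The last term is nonnegative because $\bar x\in K$. If $\rho_k>0$, then (4.1) gives $f(z^k)\ge H(y^k)-\eta>t\ge f(\bar x)$. Thus the first term on the right is nonnegative by Lemma 2.3(b). From (4.4) and (4.5),

$$\mathcal E_{k+1}-\mathcal E_k\le\phi(\lambda_k)+\frac{\lambda_k}m\phi'(\lambda_k)-\phi(1).$$

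The conditional expectation of the right-hand side is $\int_0^1(\lambda^m\phi(\lambda))'\,d\lambda-\phi(1)=0$, as required.

Next, $H(u)\le f(u)\le f(\bar x)+\|x^0-\bar x\|^2/(2m^2c)\le t+\eta$. Hence $\Psi(x^0,1)=0$ and

$$\mathbb E\,\Psi(x^T,\theta_T)\le\mathcal E_0\le\eta/4.$$

Lemma 2.3(a), applied with step size $m^2c$, gives $\|d\|\le m^{2/(2-\nu)}\delta\le m^2\delta$. Moreover, $\mathbb E\,\theta_T=(m/(m+1))^T\le1/(4m^2)$. By Markov's inequality, with probability at least $1/2$ we have both

$$\Psi(x^T,\theta_T)\le\eta\qquad\text{and}\qquad\theta_T\|d\|\le\delta.$$

On this event, put $y:=x^T+\theta_Td$. Since $\chi(s)\ge s-t-\frac32\eta$, we have $H(y)\le t+\frac52\eta$. Also $d_K(x^T)\le\sqrt{2c\eta}=\delta$, so $\|\widehat x-y\|\le2\delta$. By (4.1) and Hölder continuity,

$$\widehat b\le f(\widehat x)+\eta\le f(y)+3\eta\le H(y)+4\eta\le t+7\eta.\qquad\square$$

A search over the level $t$ removes the need to know $h^*$.

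**Theorem 4.1.** *Let $K\subseteq\mathbb R^n$ be closed and convex with $0\in K$. There is a randomized splitting method which, for every $h\in\mathcal H$, finds an $\varepsilon$-solution with probability at least $3/4$. It uses at most $C_\nu Q\ln(2+Q)$ calls and projections, where $C_\nu$ depends only on $\nu$. All its step sizes are at least $7\cdot14^{-2/\nu}/(\gamma Q^2)$.*

*Proof.* Put $\varepsilon_j:=2^j\varepsilon$. The function $Q(\cdot)$ is strictly decreasing, and $Q(\varepsilon_j)\le2^{-j/2}Q$. Let $J\ge0$ be the least integer with $Q(\varepsilon_J)\le8^{-1/2}$.

Let $\Delta:=h(0)-h^*$. By (H) and (2.2), $\Delta\le L(8\Delta/\gamma)^{\nu/2}$. So either $\Delta=0$ or $Q(\Delta)\ge8^{-1/2}$, and in both cases $\Delta\le\varepsilon_J$.

We maintain a pair $(x,b)$ with $x\in K$ and $h(x)\le b\le h(0)$, starting from $(0,h(0))$. For $j=J-1,\dots,0$, perform the following stage. For each of the levels $t=b-\varepsilon_j$ and $t=b-\frac32\varepsilon_j$, run Algorithm 1 independently $j+3$ times from $x$, with

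$$\eta=\varepsilon_j/14,\qquad m=m_j:=\big\lceil16\cdot14^{1/\nu}Q(\varepsilon_j)\big\rceil.$$

If the smallest returned $\widehat b$ is below $b$, replace $(x,b)$ by the corresponding pair $(\widehat x,\widehat b)$. This preserves the invariant, because $f(\widehat x)\le\widehat b<h(0)$ implies $h(\widehat x)=f(\widehat x)$. After the last stage, output $x$.

Suppose that $b\le h^*+2\varepsilon_j$ at the start of stage $j$, as is true for the first stage. We claim that $b\le h^*+\varepsilon_j$ at its end, except with probability at most $2^{-j-3}$. We may assume that this inequality fails at the start. Then one of the two levels lies in $[h^*,h^*+\varepsilon_j/2]$. By (2.2),

$$4\|x-\bar x\|\le16\sqrt{\varepsilon_j/\gamma}\le m_j\delta.$$

By Proposition 4.1, each run at that level returns $\widehat b\le h^*+\varepsilon_j$ with probability at least $1/2$. This proves the claim. The total failure probability is at most $\sum_{j\ge0}2^{-j-3}=1/4$.

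For $j<J$ we have $Q(\varepsilon_j)>8^{-1/2}$, so $m_j\le17\cdot14^{1/\nu}2^{-j/2}Q$. Each run costs $O(m_j\ln(2m_j))$, and $\sum_j(j+3)2^{-j/2}<\infty$. This gives the stated total. Finally, the smallest step size in stage $j$ is $7\cdot14^{-2/\nu}/(\gamma Q(\varepsilon_j)^2)$, and $Q(\varepsilon_j)\le Q$. □

We finish with objective functions that are only quasiconvex.

**Corollary 4.1.** *Replace (A) by the assumption that $h$ is continuous and quasiconvex and has a minimizer on $K$ of norm at most a known $R>0$. Keep (H), and put $Q^R:=R(L/\varepsilon)^{1/\nu}$.*

(a) *Theorem 3.2 holds for this class with $\tau=1$ and with $Q^R/2$ in place of $Q$.*

(b) *For every closed convex $K\ni0$, a randomized splitting method finds an $\varepsilon$-solution with probability at least $3/4$, using at most $C_\nu Q^R\ln(2+Q^R)$ calls and projections.*

*Proof.* (a): Take $\gamma:=4\varepsilon/R^2$, so that $Q=Q^R/2$. By Proposition 3.4, the hard functions have minimizers on $K$ of norm at most $r\ell=R$.

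(b): Repeat the proof of Theorem 4.1 with $Q^R(\cdot)$ in place of $Q(\cdot)$, starting every run from $0$. The two uses of (2.2) are replaced by $\Delta\le LR^\nu$ and $4\|\bar x\|\le4R\le m_j\delta$. □

## 5 Conclusions

Keeping the constraint inside the proximal step is essential to the convergence theory of [6]. If even one linear equation is split off, no prescribed positive lower bound on the step sizes is compatible with convergence for all continuous strongly quasiconvex functions. Under (A) and (H), for fixed $\nu$ and large $Q$, the smallest step size that a splitting method needs has exact order $1/(\gamma Q^2)$. The dimension-free randomized complexity lies between constant multiples of $Q$ and $Q\ln Q$. The lower bounds already hold for arbitrarily mild concave transformations of strongly convex functions.

We have not determined whether the factor $\ln Q$ is necessary, or whether the randomized lower bound holds in dimension linear in $Q$.
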